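\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indinf}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert_{\infty}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ex}{\mathbf{e_x}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\hG}{\hat{\bm{\Gamma}}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\Gm}{G_{\max}}
\newcommand{\sy}{\sigma_{e_y}}

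\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Support Recovery for Sparse Regression\\ Under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Maurya and Honorio states that the Lasso, trained only on adversarially perturbed features, recovers the support of a $k$-sparse vector in $\R^p$ from $\Omega(k^2\log p)$ samples. We give a short proof whose only probabilistic tool is the scalar Chernoff bound. The proof tests the optimality conditions against fixed vectors computed from the population covariance, so it never inverts a random matrix or estimates a spectral norm. It gives all five claims of the theorem, with the original threshold for the regularization parameter, the original error bound, and an explicit sample size. When $k>p^{0.9}$, the constant in the sample size also depends on the ratio of label noise to adversarial bias. An example shows that the theorem is false in general if this dependence is not allowed.
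\end{abstract}

\section{Introduction}

An adversary who perturbs the features in a training set makes the regression noise correlated with the design. The usual guarantees for sparse regression, such as those of Wainwright \cite{W09}, then no longer apply directly. Maurya and Honorio \cite{MH22} studied the Lasso under sub-Gaussian perturbations that may depend on the clean features. Their main result, Theorem 4.1, gives support recovery, uniqueness and an $\ell_\infty$ error bound. Our numbering and comparisons refer to the 2022 arXiv version of their paper.

Their proof follows the primal-dual witness method of \cite{W09}. It solves for the dual variable in terms of the inverse sample covariance and a random projection, and then transfers mutual incoherence from the population to the sample. This takes fifteen auxiliary results, along with a matrix Chernoff bound and a spectral-norm covariance estimate from the literature. The closest earlier analysis of this estimator is by S{\o}rensen, Frigessi and Thoresen \cite{SFT15}, for Gaussian measurement error. It also works with the inverse sample covariance, and it assumes incoherence of the sample. Datta and Zou \cite{DZ17} prove sign consistency for a different, corrected estimator.

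We keep the witness, but we do not solve for it. We regress each irrelevant feature on the relevant ones in the population, and test the stationarity equation against the resulting fixed vector. The population covariance cancels, and only scalar averages remain.

The ingredients have precedents. Wainwright \cite{W09} uses the same population regression for Gaussian designs, where the residual is independent of the relevant features; we need only that it is uncorrelated with them. Ravikumar et al.\ \cite{RWRY11} expand the optimality conditions of the graphical Lasso around a population matrix and treat the entrywise covariance error as noise. Entrywise perturbation of the Gram matrix appears in Lounici's $\ell_\infty$ bound \cite{L08} and in van de Geer and B\"uhlmann \cite{GB09}. The moment estimate behind Lemma \ref{lem:prod} is classical; see \cite{BK00}. The proof below does not rely on any result from these works.

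\paragraph{Our Contributions:}
\begin{itemize}
\item \textbf{An elementary proof:} The probabilistic part is one scalar inequality, applied twice. The deterministic part is a few lines. Sample incoherence, random projections, eigenvalue bounds and matrix concentration are not needed.
\item \textbf{The stated constants:} We obtain the constants printed in the theorem of \cite{MH22}. We also make explicit what the notation $\Omega(k^2\log p)$ hides (Theorem \ref{thm:main} and Proposition \ref{prop:example}).
\end{itemize}

\section{Preliminaries and Notation}

Let $\bw^\star\in\R^p$, $p\ge2$, have support $\cS=\cS(\bw^\star)$ of size $k\geq1$. Given $\bX\in\R^{n\times p}$, $\by\in\R^n$ and $\lambda>0$, a Lasso solution $\hat\bw$ is a minimizer over $\R^p$ of
\begin{equation}\label{eq:lasso}
L(\bw)=\frac1{2n}\norm{\by-\bX\bw}_2^2+\lambda\norm{\bw}_1 .
\end{equation}
A random variable $U$ is \emph{$\alpha$-sub-Gaussian} if $\E e^{tU}\le e^{\alpha^2t^2/2}$ for all $t\in\R$. This implies $\E U=0$ and $\E U^2\le\alpha^2$. If $V$ is $\beta$-sub-Gaussian, then $U+V$ is $(\alpha+\beta)$-sub-Gaussian under any dependence, by H\"older's inequality with exponents $(\alpha+\beta)/\alpha$ and $(\alpha+\beta)/\beta$.

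\textbf{Notation:} We write $[p]=\{1,\dots,p\}$ and $\cS^c=[p]\setminus\cS$. Sets used as subscripts select subvectors and submatrices. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute entry and $\indinf{\cdot}$ is the largest $\ell_1$ norm of a row.

\section{The Generative Model for Adversarial Training Data}

In the model of \cite{MH22}, the rows of $\bX$ and the entries of $\by$ come from $n$ independent draws of
\[
\bx=\bx^\star+\ex,\qquad y=\bw^{\star\intercal}\bx^\star+e_y .
\]
The perturbation $\ex$ may depend arbitrarily on the clean features $\bx^\star$ of the same draw. A superscript $(j)$ refers to draw $j$.

\subsection{Notations and Assumptions}

Let $\bSig$, $\bSig_{\mathbf e}$ and $\bG$ be the covariance matrices of $\bx^\star$, $\ex$ and $\bx$. Put $\bSig_{\mathbf{ex}}=\E[\ex\bx^{\star\intercal}]$ and $\bSig_{\bx\mathbf e_{\cS}}=\E[\bx(\ex)_{\cS}\T]$.

\begin{assumption}[Sub-Gaussian Data and Perturbation]\label{as:subg}
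Each $x_i^\star$ is $\sigma\sqrt{\bSig_{ii}}$-sub-Gaussian. For every $\ba\in\R^p$, the variable $\ba\T\ex$ is $r\sqrt{\ba\T\bSig_{\mathbf e}\ba}$-sub-Gaussian. The label noise $e_y$ is $\sy$-sub-Gaussian conditionally on $(\bx^\star,\ex)$.
\end{assumption}

\begin{assumption}[Mutual Incoherence]\label{as:inc}
The matrix $\bG_{\cS\cS}$ is invertible, and $\indinf{\bG_{\cS^c\cS}\bG_{\cS\cS}^{-1}}\le1-\gamma$ for some $\gamma\in(0,1]$.
\end{assumption}

Let $C_{\max}$, $D_{\max}$ and $F_{\max}$ be the largest eigenvalues of $\bSig$, $\bSig_{\mathbf e}$ and the symmetric part of $\bSig_{\mathbf{ex}}$. Define
\begin{gather*}
K=\max_{i\in[p]}\Bigl(\sigma\sqrt{\bSig_{ii}}+r\sqrt{(\bSig_{\mathbf e})_{ii}}\Bigr),\qquad
\Gm=\indinf{\bG_{\cS\cS}^{-1}},\qquad
b=\norm{\bSig_{\bx\mathbf e_{\cS}}\bw^\star_{\cS}}_\infty,\\
q=Kr\sqrt{\bw^{\star\intercal}\bSig_{\mathbf e}\bw^\star},\qquad
q_1^2=3(C_{\max}+2F_{\max}+D_{\max}).
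\end{gather*}
We have spelled out two conventions that are implicit in the proof of Lemma 4.6 of \cite{MH22}. That proof treats the label noise as independent of the features, a case covered by Assumption \ref{as:subg}. It also uses $F_{\max}$ as a bound on the quadratic form of $\bSig_{\mathbf{ex}}$. We do not need the further assumption of \cite{MH22} that $\bSig$ is positive definite.

Write $\eta=\ex\T\bw^\star$ for the effect of the attack on the regression function. The definitions give
\begin{equation}\label{eq:subg}
\ba\T\bx\text{ is $K\norm{\ba}_1$-sub-Gaussian},\qquad
\eta\text{ is $(q/K)$-sub-Gaussian},\qquad
\norm{\E[\bx\eta]}_\infty=b .
\end{equation}
They also give $\bG_{ii}\le\min\{K^2,q_1^2/3\}$ for all $i$. For $i\in\cS$, Cauchy--Schwarz shows that $1\le\bG_{ii}(\bG_{\cS\cS}^{-1})_{ii}\le\bG_{ii}\Gm$. Hence
\begin{equation}\label{eq:G}
1/\Gm\le\min\{K^2,\;q_1^2/3\}.
\end{equation}

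\section{Our Theoretical Analysis}

The following is Theorem 4.1 of \cite{MH22}, with the condition $n=\Omega(k^2\log p)$ written out. Set $\kappa=0$ if $k\le p^{0.9}$ or $b=0$, and $\kappa=\bigl(q_1\sy/(10b)\bigr)^2$ otherwise.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:subg} and \ref{as:inc} hold, and that
\begin{align}
n&\ge\max\Bigl\{3\cdot10^7\,\frac{K^4\Gm^2}{\gamma^2}\,k^2,\;\kappa\Bigr\}\log p,\label{eq:n}\\
\lambda&\ge\max\Bigl\{\frac{16b}{\gamma},\;\frac{q_1\sy}{\gamma}\sqrt{\frac{2\log p}{n}},\;\frac{16q}{\gamma}\sqrt{\frac{4\log p}{n}}\Bigr\}.\label{eq:lambda}
\end{align}
Then, with probability at least $1-6/p$:
\begin{enumerate}
\item $\cS(\hat\bw)\subseteq\cS(\bw^\star)$.
\item The minimizer $\hat\bw$ of Eq.~\eqref{eq:lasso} is unique.
\item $\norm{\hat\bw_{\cS}-\bw^\star_{\cS}}_\infty\le f(\lambda):=\lambda\bigl(1+\frac\gamma4\bigr)\frac{3\Gm}{2}$.
\item If $\min_{i\in\cS}|w_i^\star|\ge2f(\lambda)$, then $\hat w_i$ is non-zero and has the sign of $w_i^\star$ for every $i\in\cS$.
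\item If $\bSig_{\bx\mathbf e_{\cS}}=\mathbf 0$, then Eq.~\eqref{eq:lambda} allows $\lambda=\mathcal O(\sqrt{\log p/n})$. For such $\lambda$, claims 1--4 hold with $f(\lambda)=\mathcal O(\sqrt{\log p/n})$.
\end{enumerate}
If $\kappa$ is deleted from Eq.~\eqref{eq:n}, the only change is that the bound in claim 3 becomes $1.07f(\lambda)$.
\end{theorem}

The term $\kappa$ plays no role in the high-dimensional regime, because $k>p^{0.9}$ already forces $n>p^{1.8}$. Proposition \ref{prop:example} shows that it cannot simply be omitted when $k$ is comparable to $p$. The decimals in the proof, and the large numerical factor in Eq.~\eqref{eq:n}, serve only to match the constants in Eq.~\eqref{eq:lambda} and in $f(\lambda)$.

\paragraph{Proof Sketch.}
\begin{itemize}
\item We minimize $L$ over vectors supported on $\cS$ and test the stationarity equation against fixed vectors $\ba_i$. Two scalar tail bounds give strict dual feasibility (Section \ref{sec:support}).
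\item Expanding $L$ around this restricted minimizer shows that it is the only Lasso solution (Section \ref{sec:unique}).
\item The error bound used in the first step gives the remaining claims (Section \ref{sec:quality}).
\end{itemize}
The three lemmas below are proved in the appendix.

\subsection{Exact Support Recovery}\label{sec:support}

Let $\tilde\bw$ be any minimizer of $L$ among vectors supported on $\cS$. One exists because $\lambda>0$. Put
\[
\hG=\frac{\bX\T\bX}{n},\qquad
\bg=\frac{\bX\T(\by-\bX\bw^\star)}{n},\qquad
\bz=\frac{\bX\T(\by-\bX\tilde\bw)}{n\lambda},\qquad
\bD=\tilde\bw-\bw^\star .
\]
The restricted optimality condition says that $\bz_{\cS}$ is a subgradient of the $\ell_1$ norm at $\tilde\bw_{\cS}$. Thus
\begin{equation}\label{eq:kkt}
\lambda\bz=\bg-\hG\bD,\qquad \norm{\bz_{\cS}}_\infty\le1,\qquad \bz\T\tilde\bw=\norm{\tilde\bw}_1 .
\end{equation}
Our goal is to show that $|z_i|<1$ for all $i\in\cS^c$.

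For $i\in\cS$, let $\ba_i$ be the $i$th standard basis vector. For $i\in\cS^c$, let $\ba_i$ equal $1$ in coordinate $i$, $-\bG_{\cS\cS}^{-1}\bG_{\cS i}$ on $\cS$, and $0$ elsewhere. In the second case $\ba_i\T\bx$ is the residual of $x_i$ after population regression on $\bx_{\cS}$, and its variance is $\bG_{ii}-\bG_{i\cS}\bG_{\cS\cS}^{-1}\bG_{\cS i}\le\bG_{ii}$. Together with Assumption \ref{as:inc}, this gives
\begin{align}
\norm{(\ba_i)_{\cS}}_1&\le1-\gamma, & (\bG\ba_i)_{\cS}&=\mathbf0 &&\text{for } i\in\cS^c,\label{eq:a1}\\
\norm{\ba_i}_1&\le2, & \ba_i\T\bG\ba_i&\le q_1^2/3 &&\text{for } i\in[p].\label{eq:a2}
\end{align}

\subsubsection{Controlling the corrupted features}

All dependence between the attack and the data is handled by the following inequality.

\begin{lemma}\label{lem:prod}
Let $U$ be $\alpha$-sub-Gaussian and $V$ be $\beta$-sub-Gaussian, with any joint distribution. If $|t|\alpha\beta\le1/16$, then $\E e^{t(UV-\E UV)}\le e^{5\alpha^2\beta^2t^2/2}$.
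\end{lemma}

Its first use is for the entries of $\hG$.

\begin{lemma}\label{lem:gram}
Let $\delta=\gamma/(1000k\Gm)$ and $\cE=\{\norm{\hG-\bG}_\infty\le\delta\}$. Under Eq.~\eqref{eq:n}, with or without $\kappa$, we have $\Prob(\cE)\ge1-2/p$.
\end{lemma}

On $\cE$, every $\bh$ supported on $\cS$ satisfies $\norm{(\hG-\bG)\bh}_\infty\le k\delta\norm{\bh}_\infty$. Since $\bh_{\cS}=\bG_{\cS\cS}^{-1}(\bG\bh)_{\cS}$, it follows that
\begin{equation}\label{eq:stable}
\norm{\bh}_\infty\le\Gm\norm{(\bG\bh)_{\cS}}_\infty\le\Gm\norm{(\hG\bh)_{\cS}}_\infty+0.001\norm{\bh}_\infty .
\end{equation}

\subsubsection{Role of the regularization parameter}

The second use of Lemma \ref{lem:prod} shows that $\lambda$ dominates the noise in each test direction.

\begin{lemma}\label{lem:score}
Under the hypotheses of Theorem \ref{thm:main}, the following hold on $\cE$, outside an event of probability at most $4/p$:
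\[
\textup{(a)}\quad\max_{i\in[p]}|\ba_i\T\bg|\le0.995\,\gamma\lambda,
\qquad\qquad
\textup{(b)}\quad\norm{\bg_{\cS}}_\infty\le0.8725\,\gamma\lambda .
\]
Part \textup{(a)} does not need the term $\kappa$ in Eq.~\eqref{eq:n}.
\end{lemma}

From now on we work on the event, of probability at least $1-6/p$, on which $\cE$ and these bounds hold. Part (b) is used only for the constant in claim 3.

Apply Eq.~\eqref{eq:stable} to $\bh=\bD$. By Eq.~\eqref{eq:kkt} and part (a) for $i\in\cS$,
\begin{equation}\label{eq:error}
\norm{\bD}_\infty\le\frac{\Gm\,(\lambda+\norm{\bg_{\cS}}_\infty)}{0.999}\le2\Gm\lambda .
\end{equation}
Now fix $i\in\cS^c$. Since $\bD$ is supported on $\cS$, Eq.~\eqref{eq:a1} gives $\ba_i\T\bG\bD=0$. Testing Eq.~\eqref{eq:kkt} against $\ba_i$ therefore yields
\[
\lambda|\ba_i\T\bz|=\bigl|\ba_i\T\bg-\ba_i\T(\hG-\bG)\bD\bigr|
\le0.995\,\gamma\lambda+2\cdot k\delta\cdot2\Gm\lambda=0.999\,\gamma\lambda .
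\]
As $z_i=\ba_i\T\bz-(\ba_i)_{\cS}\T\bz_{\cS}$, we obtain strict dual feasibility:
\begin{equation}\label{eq:dual}
|z_i|\le0.999\,\gamma+(1-\gamma)<1\qquad\text{for all } i\in\cS^c .
\end{equation}

\subsection{Uniqueness of the solution}\label{sec:unique}

Expand the square in $L$ and use $\bz\T\tilde\bw=\norm{\tilde\bw}_1$. For every $\bw\in\R^p$,
\[
L(\bw)-L(\tilde\bw)=\frac1{2n}\norm{\bX(\bw-\tilde\bw)}_2^2+\lambda\sum_{i=1}^p\bigl(|w_i|-z_iw_i\bigr).
\]
Every term is non-negative, so $\tilde\bw$ minimizes $L$ over $\R^p$. If $\bw$ is also a minimizer, every term vanishes. Then $\bw_{\cS^c}=\mathbf0$ by Eq.~\eqref{eq:dual}, and $\hG(\bw-\tilde\bw)=\mathbf0$. Eq.~\eqref{eq:stable} now forces $\bw=\tilde\bw$. Hence $\hat\bw=\tilde\bw$, which proves claims 1 and 2.

\subsection{Quality of the estimated parameter vector}\label{sec:quality}

By Eq.~\eqref{eq:error} and part (b) of Lemma \ref{lem:score},
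\[
\norm{\hat\bw-\bw^\star}_\infty\le\frac{1+0.8725\,\gamma}{0.999}\,\Gm\lambda\le\frac32\Bigl(1+\frac\gamma4\Bigr)\Gm\lambda=f(\lambda).
\]
The second inequality is affine in $\gamma$ and holds at $\gamma=0$ and $\gamma=1$. This proves claim 3. Using part (a) instead replaces $0.8725$ by $0.995$, and the same check gives the bound $1.07f(\lambda)$ without $\kappa$. Either bound is less than $2f(\lambda)$, which proves claim 4. Claim 5 is the case $b=0$ of Eq.~\eqref{eq:lambda}. This completes the proof of Theorem \ref{thm:main}. \qed

\medskip
The next statement is not part of the proof. It shows that no lower bound on $n$ depending only on $k$, $p$ and the law of $(\bx^\star,\ex,e_y)$ gives the exact constants of the theorem with probability $1-\mathcal O(1/p)$ for all $k$.

\begin{proposition}\label{prop:example}
Let $p$ be large and $k=\lfloor p/2\rfloor$. There is a law of $(\bx^\star,\ex,e_y)$ satisfying both assumptions, with $\bSig$ positive definite and $\sigma=r=\sy=\gamma=K=\Gm=1$, that has the following property. For every sufficiently large $n$, there are $\bw^\star$ with $k$ non-zero entries and $\lambda$ satisfying Eq.~\eqref{eq:lambda} for which claims 1 and 3 hold together with probability at most $1-p^{-0.99}$.
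\end{proposition}

\paragraph{Concluding Remarks:}
The distribution of the data enters the argument only through mutual incoherence, the entries of $\hG-\bG$, and the $p$ numbers $\ba_i\T\bg$. The deterministic steps therefore apply unchanged to any attack model in which these quantities can be bounded.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:prod}}

The case $\alpha\beta=0$ is trivial, so rescale to $\alpha=\beta=1$. Raise the inequality $s\le e^{s-1}$, with $s=|U|/\sqrt{2m}$, to the power $2m$. Since $\E e^{\sqrt{2m}|U|}\le2e^m$, we get $\E U^{2m}\le2(2m/e)^m$. The same bound holds for $\E V^{2m}$, and hence for $\E|UV|^m$ by Cauchy--Schwarz.

The sequence $(m/e)^m/m!$ decreases, because consecutive terms have ratio $(1+1/m)^m/e<1$. It equals $2/e^2$ at $m=2$. Therefore, for $|t|\le1/16$,
\[
\E e^{tUV}-1-t\,\E UV\le\frac4{e^2}\sum_{m\ge2}(2|t|)^m=\frac{16\,t^2}{e^2(1-2|t|)}\le\frac52t^2 .
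\]
The inequality $1+s\le e^s$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:gram}}

Each entry of $\hG$ is an average of $n$ independent products of two $K$-sub-Gaussian variables. By Eq.~\eqref{eq:G}, $\delta\le K^2/1000$, so Lemma \ref{lem:prod} applies with $t=\pm\delta/(5K^4)$. The Chernoff bound and Eq.~\eqref{eq:n} give
\[
\Prob\bigl(|\hG_{il}-\bG_{il}|>\delta\bigr)\le2\exp\Bigl(-\frac{n\delta^2}{10K^4}\Bigr)\le2p^{-3}.
\]
Sum over the $p^2$ entries. \qed

\subsection{Proof of Lemma \ref{lem:score}}

With $M=n\gamma^2\lambda^2/\log p$, Eq.~\eqref{eq:lambda} reads
\[
b\le\gamma\lambda/16,\qquad q_1^2\sy^2\le M/2,\qquad q^2\le M/1024 .
\]
Fix $i\in[p]$, and put $u=\ba_i\T\bx$ and $T_i=\ba_i\T(\bg-\E\bg)$. Since $y-\bx\T\bw^\star=e_y-\eta$, we have $\norm{\E\bg}_\infty=b$ and
\[
nT_i=\sum_{j=1}^nu^{(j)}e_y^{(j)}-\sum_{j=1}^n\bigl(u^{(j)}\eta^{(j)}-\E[u\eta]\bigr).
\]
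On $\cE$, Eq.~\eqref{eq:a2} and Eq.~\eqref{eq:G} give
\[
\frac1n\sum_{j=1}^n(u^{(j)})^2=\ba_i\T\hG\ba_i\le q_1^2/3+4\delta\le1.004\,q_1^2/3 .
\]
Condition on all clean features and perturbations, which determine $\cE$, and integrate out the label noise. Then drop the indicator of $\cE$ and apply Lemma \ref{lem:prod} to the second sum, using Eq.~\eqref{eq:subg}. For $|t|q\le1/32$ this gives
\[
\E\bigl[\mathbf 1_{\cE}\,e^{tnT_i}\bigr]\le e^{nt^2V_i/2},\qquad\text{where}\quad V_i=\frac{1.004}{3}\,q_1^2\sy^2+5\norm{\ba_i}_1^2\,q^2 .
\]
Suppose that $V_i\le vM$ with $v\ge1/8$, and let $0<s\le1$. The values $t=\pm s\gamma\lambda/(vM)$ are allowed, since $|t|q\le\frac14\sqrt{\log p/n}\le1/32$ by Eq.~\eqref{eq:G} and Eq.~\eqref{eq:n}. Markov's inequality yields
\begin{equation}\label{eq:tail}
\Prob\bigl(\cE\cap\{|T_i|>s\gamma\lambda\}\bigr)\le2p^{-s^2/(2v)} .
\end{equation}

\emph{Part (a).} Take $v=0.187\ge\frac{1.004}6+\frac{20}{1024}$ and $s=0.87$, so that $s^2/(2v)>2$. The union bound over $i\in[p]$ costs at most $2/p$. Adding the mean, $|\ba_i\T\E\bg|\le2b\le0.125\,\gamma\lambda$, proves (a).

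\emph{Part (b).} For $i\in\cS$ we have $\norm{\ba_i}_1=1$ and $|g_i|\le|T_i|+b$. If $b=0$, the bound $|T_i|\le0.87\,\gamma\lambda$ just proved is enough. Otherwise take $s=0.81$, so that $s\gamma\lambda+b\le0.8725\,\gamma\lambda$.
\begin{itemize}
\item If $k\le p^{0.9}$, take $v=0.1723\ge\frac{1.004}6+\frac5{1024}$. Then $s^2/(2v)>1.9$.
\item If $k>p^{0.9}$, the condition $n\ge\kappa\log p$ gives $q_1^2\sy^2\le100b^2n/\log p\le100M/256$. Take $v=0.136\ge\frac{100.4}{768}+\frac5{1024}$. Then $s^2/(2v)>2$.
\end{itemize}
In both cases, summing Eq.~\eqref{eq:tail} over $i\in\cS$ costs at most a further $2/p$. \qed

\subsection{Proof of Proposition \ref{prop:example}}

Let $\bx\sim\mathcal N(\mathbf0,\mathbf I_p)$ and $e_y\sim\mathcal N(0,1)$ be independent, and put $\bx^\star=\frac{63}{64}\bx$ and $\ex=\frac1{64}\bx$. The parameters are as stated, and $q_1^2=3$. Take $\lambda=\sqrt{6\log p/n}$ and $w_i^\star=4\lambda$ for $i\in\cS=[k]$. Then
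\[
b=\lambda/16,\qquad q=\lambda\sqrt k/16,\qquad f(\lambda)=15\lambda/8,
\]
and Eq.~\eqref{eq:lambda} holds once $n\ge4k\log p$.

Suppose that claims 1 and 3 hold. Then $\hat\bw_{\cS}$ has positive entries, and $\mathbf d=\hat\bw_{\cS}-\frac{63}{64}\bw^\star_{\cS}$ has entries in $[-\frac{29}{16}\lambda,\frac{31}{16}\lambda]$. Let $\mathbf e_y$ be the vector of label noises. Stationarity on $\cS$ reads $\bX_{\cS}\T\mathbf e_y/n=\lambda\mathbf1_k+\hG_{\cS\cS}\mathbf d$. Hence every entry of $\bX_{\cS}\T\mathbf e_y/\sqrt n$ is at least
\[
-\Bigl(\frac{13}{16}+2k\norm{\hG-\mathbf I_p}_\infty\Bigr)\sqrt{6\log p}.
\]
Let $n\to\infty$ with $p$ fixed. Then $\hG\to\mathbf I_p$ in probability, and $\bX_{\cS}\T\mathbf e_y/\sqrt n\to\mathcal N(\mathbf0,\mathbf I_k)$ in distribution. The probability that both claims hold therefore has limit superior at most $(1-\rho)^k\le e^{-k\rho}$, where
\[
\rho=\Prob\Bigl(\mathcal N(0,1)>\tfrac{13}{16}\sqrt{6\log p}\Bigr)=p^{-507/256+o(1)}\qquad\text{as } p\to\infty .
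\]
Since $507/256<1.99$ and $k=\lfloor p/2\rfloor$, we have $e^{-k\rho}<1-p^{-0.99}$ for all large $p$. \qed

\end{document}
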